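# Population Distributions of Willingness to Pay in Nonseparable Multinomial Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivatives of choice probabilities are known to identify averages of utility derivatives over agents who are indifferent between alternatives. We give conditions under which choice probabilities identify the distribution of utility derivatives, measured in money, over the whole population. Utility may be nonlinear in non-price attributes and in tastes of any dimension, and the distribution of the additive shocks is unknown. We require a linear price term with a positive random coefficient, mutual independence of regressors, tastes and shocks, and a reference point at which tastes cancel from utility differences. Under smoothness, tail and rank conditions, data near that point identify the distribution of marginal willingness to pay. The rank condition holds for logit and centered probit shocks with three or more alternatives. Under moment conditions, and with either full price variation or an analyticity condition, $J\ge3$ alternatives sharing a utility function identify the joint distribution of willingness to pay across $J-1$ attribute bundles. We show that this can fail for $J$ bundles. We also show that the distribution of marginal willingness to pay can be unidentified with two alternatives, and with any number of alternatives if price enters nonlinearly.

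## 1. Introduction

Multinomial choice models are often used to measure what people would pay for an attribute of a good. Since Hausman and Wise (1978) it has been common to let this valuation differ across people. Many questions then concern its distribution, such as the median valuation or the fraction of people who dislike the attribute. Theory says little about how attributes and tastes interact, so it is desirable to answer these questions without specifying that interaction.

Chernozhukov, Fernández-Val, and Newey (2017, henceforth CFN) studied what choice probabilities reveal in such nonseparable models. Their Theorem 4 expresses a probability derivative as a weighted average of utility derivatives, with weight on agents who are indifferent between alternatives. With linear random coefficients and independent shocks the weight is constant at the origin. There they obtain the moments of the coefficients, up to a factor that depends on the order of the moment. They close by asking for minimal conditions that extend identification to larger populations.

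In this paper we go from a weighted average to the unweighted population distribution, leaving utility nonseparable in every attribute except price. We keep the independence of tastes and shocks that CFN use at the origin. We assume that price enters linearly, with a positive random coefficient that may depend on the other tastes in any way. In place of the origin we use any point at which tastes cancel from utility differences. When the alternatives share a utility function, every point where they have equal attributes qualifies.

We first give a derivative formula for moments of marginal willingness to pay. It uses price derivatives to remove the unknown curvature of utility. Under smoothness, tail and rank conditions the formula identifies the whole distribution from local data. We then treat finite changes in attributes. Under conditions on moments and price variation, $J\geq 3$ alternatives identify the joint distribution of willingness to pay across $J-1$ bundles. This result extends to control functions, and to movers in a two-period panel whose prices are exogenous given the attributes.

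We also show that these conclusions cannot be had under the assumptions of CFN alone. Identification can fail with two alternatives, with $J$ bundles in place of $J-1$, with a nonlinear price effect, or with shocks that depend on tastes.

Our work is closest to Allen and Rehbeck (2020), who also leave the shock distribution unknown. Their main theorem identifies the moments of order $M$ of linear random coefficients, given that moment for one coefficient and nonzero derivatives of order $M+1$ of a surplus function. They cover demand systems that we do not, and they discuss some nonlinear extensions. We allow an unrestricted random utility function of the non-price attributes, and assume no moment of any coefficient to be known.

Fox, Kim, Ryan, and Bajari (2012) used derivatives at the origin with logit shocks and linear utility. Fox (2021) treats linear utility with large support, and Kashaev (2018) replaces large support by a parametric latent index. Fox and Gandhi (2016) allow nonlinear utility with finitely many types. Berry and Haile (2010) allow nonseparable utility and identify the distribution of total utilities at each value of the attributes. Our object is instead the change in one person's utility when attributes change.

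Section 2 describes the model. Section 3 gives the results for utility derivatives and Section 4 those for finite changes. Section 5 considers control functions and panel data. Section 6 gives the nonidentification results and Section 7 concludes. Proofs are in the Appendix.

## 2. Multinomial Choice Model

An agent chooses the best of $J$ alternatives. Alternative $j$ has attributes $z^j\in\mathbb R^d$ and price $p_j$, and $X$ collects all attributes and prices. The unobservables are tastes $\eta$, possibly infinite dimensional, and shocks $v=(v_1,\dots,v_J)$.

**Assumption 1:** *(Independence) $X$, $\eta$ and $v$ are mutually independent, and $v_j-v_k$ has no atoms for $j\ne k$.*

**Assumption 2:** *(Linear Price) The utility of alternative $j$ is*
$$U_j=u_j(z^j,\eta)-\alpha p_j+v_j,$$
*where $u_j$ is continuous in $z^j$, $\alpha=\alpha(\eta)>0$, and $\mathrm E[\alpha]<\infty$.*

**Assumption 3:** *(Reference Point) There is a known $z_0=(z_0^1,\dots,z_0^J)$ such that $\xi_j:=u_j(z_0^j,\eta)-u_J(z_0^J,\eta)$ does not depend on $\eta$, for each $j$.*

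The functions $u_j$ and the distributions of $\eta$ and $v$ are unknown. The shocks may be dependent across alternatives. Assumption 3 holds at the origin for linear random coefficients. It also holds with a *common utility* $u_j=u$ at every point $z_0=(\bar z,\dots,\bar z)$, whatever the form of $u$.

The objects of interest are willingness to pay and marginal willingness to pay,
$$w_j=\frac{u_j(z^j,\eta)-u_j(z_0^j,\eta)}{\alpha},\qquad b=\frac{\beta}{\alpha},\quad \beta:=\partial_{z^1}u_1(z_0^1,\eta).$$
We work in money units, as in Train and Weeks (2005), because a random scale of utility cannot generally be separated from random coefficients (Hess and Rose, 2012).

Let $m=J-1$. For $j\le m$ put $q_j=p_j-p_J$ and $e_j=\xi_j+v_j-v_J$. Let $G$ be the CDF of $e$ and let $\varepsilon=e/\alpha$. When $z^J=z_0^J$, the probability of choosing $J$ is
$$P(z,q)=\mathrm E\big[G\big(\alpha q_1-\alpha w_1,\dots,\alpha q_m-\alpha w_m\big)\big]=\Pr(w_j+\varepsilon_j\le q_j,\ j\le m).\tag{2.1}$$
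This function is continuous, so it is known on the support of the attributes and price differences. We say that it is *observed* there. An object is *identified* if it takes its true value in every structure that satisfies the stated assumptions and has the same observed choice probabilities.

**Example 1:** *(Logit and Probit) With i.i.d. Type I extreme value shocks, $G(y)=1/(1+\sum_{j\le m}\exp(\xi_j-y_j))$. In the centered probit model $e\sim N(0,\Sigma)$, with $\Sigma$ nonsingular.*

## 3. Utility Derivatives

Here we use only data near $z_0$ and near equal prices.

**Assumption 4:** *(Smoothness) (i) $\alpha$ is bounded. (ii) On a ball around $z_0^1$, $u_1$ is continuously differentiable in $z^1$, and the supremum $M(\eta)$ of $\|\partial_{z^1}u_1\|$ over the ball satisfies $\mathrm E[\exp(aM)]<\infty$ for some $a>0$. (iii) $G$ is infinitely differentiable and each derivative is bounded. (iv) $P(z,q)$ is observed for $z^1$ in the ball, $z^j=z_0^j$ for $j\ge2$, and $q$ in a neighborhood of zero.*

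Fix a direction $\delta\in\mathbb R^d$, and let $Q(t,q)$ be $P(z,q)$ at $z^1=z_0^1+t\delta$ with the other attributes at $z_0$. Define two vectors of price derivatives, indexed by multi-indices $\gamma$:
$$D_n(t)=\big(\partial_q^\gamma Q(t,0)\big)_{|\gamma|=n},\qquad d_{n,l}=\big(\partial_q^\gamma\partial_{q_1}^{\,l}Q(0,0)\big)_{|\gamma|=n}.$$
For $k\ge1$ let
$$\mathcal N_k=\{n\ge0:\ d_{n,k}\notin\operatorname{span}(d_{n,1},\dots,d_{n,k-1})\},$$
where the span of no vectors is $\{0\}$. For $n\in\mathcal N_k$ there is a vector $c$ with $c'd_{n,k}=1$ and $c'd_{n,l}=0$ for $1\le l<k$. All of these quantities can be computed from observed probabilities.

**Theorem 1:** *If Assumptions 1–4 hold, $n\in\mathcal N_k$, and $c$ is as above, then*
$$\lim_{t\to0}\ \frac{k!}{(-t)^k}\,c'\{D_n(t)-D_n(0)\}=\frac{\mathrm E[\alpha^{n+k}(\delta'b)^k]}{\mathrm E[\alpha^{n+k}]}.$$

For $k=1$ and $n=0$ this says $-\partial_tQ/\partial_{q_1}Q=\mathrm E[\delta'\beta]/\mathrm E[\alpha]$, which is what Theorem 4 of CFN gives at a reference point. That ratio can differ even in sign from mean willingness to pay. If $(\alpha,\beta)$ equals $(1,2)$ or $(4,-4)$ with equal probability, the ratio is $-0.4$ while $\mathrm E[b]=0.5$.

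For $k\ge2$ and nonlinear utility, a $k$th attribute derivative of the probability mixes the $k$th moment of $\beta$ with higher derivatives of $u_1$. The vector $c$ eliminates all such terms at once, and $u_1$ need only be differentiable once. The weight that remains is a power of $\alpha$. It can be removed when enough powers are available.

**Theorem 2:** *If Assumptions 1–4 hold and*
$$\sum_{n\in\mathcal N_k,\ n\ge1}\frac1n=\infty\quad\text{for every }k\ge1,\tag{3.1}$$
*then the population distribution of the vector $b$ is identified.*

The theorem does not require $b$ to have any moments. With a common utility it applies at every $\bar z$ around which the required variation is observed. The rank condition (3.1) depends only on $G$. When $J=2$ the $d_{n,l}$ are scalars, and $n\in\mathcal N_k$ requires $k-1$ consecutive derivatives of $G$ to vanish. With a third alternative the condition holds in the standard models.

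**Lemma 3:** *Suppose Assumptions 1–4 hold and $J\ge3$. Then (3.1) holds for logit shocks with any constants $\xi_j$, and for centered probit shocks with any nonsingular $\Sigma$.*

The analyst need not know that the shocks have either form. Theorem 2 gives identification against every structure satisfying Assumptions 1–4.

## 4. Willingness to Pay for Finite Changes

We now let $J\ge3$ and compare $z_0$ with a vector $z$ that changes the attributes of up to $J-2$ alternatives. Thus $z^{J-1}=z_0^{J-1}$ and $z^J=z_0^J$, and we write $w=(w_1,\dots,w_{J-2})'$.

**Assumption 5:** *(Price Variation) One of the following holds.*

*(a) $P(z_0,q)$ and $P(z,q)$ are observed for all $q\in\mathbb R^m$.*

*(b) Each is observed on some nonempty open set of $q$, $\alpha$ is bounded, and $G$ extends to a bounded holomorphic function on $\{y\in\mathbb C^m:\max_j|\operatorname{Im}y_j|<r\}$ for some $r>0$.*

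**Example 1 (cont.):** *Both models have the extension required in (b). For logit the denominator of $G$ has real part at least one when $r=\pi/2$. For probit $|G(y+iy_*)|\le\exp(y_*'\Sigma^{-1}y_*/2)$ for real $y$ and $y_*$.*

**Theorem 4:** *Suppose that $J\ge3$, Assumptions 1–3 and 5 hold, and $w$ has finite moments of all orders. Then $\mathrm E[(\lambda'w)^k1(\varepsilon\in B)]$ is identified for every vector $\lambda$, integer $k\ge0$, and Borel set $B$. If the true distribution of each $\lambda'w$ is determined by its moments, then the joint distribution of $(w,\varepsilon)$ is identified.*

There is no rank condition here. Under (a) the shocks need no density, no moments, and no condition on their characteristic function. The determinacy condition holds when $\|w\|$ has an exponential moment. It can fail with a lognormal price coefficient, and then the theorem delivers only the moments.

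By (2.1) the data reveal the distributions of $\varepsilon$ and of $(w',0)'+\varepsilon$. If $\alpha$ were constant, recovering $w$ would be a standard two-sample deconvolution problem; see Gaillac and Gautier (2021, Section 3.1). With random $\alpha$, the signal $w$ and the error $e/\alpha$ are dependent in an unknown way. The two unchanged alternatives resolve this difficulty. Their difference $\varepsilon_m=e_m/\alpha$ is a noisy measurement of $\alpha$ that does not contain $w$.

With a common utility, Theorem 4 identifies the joint distribution of
$$\{u(z^j,\eta)-u(\bar z,\eta)\}/\alpha,\qquad j=1,\dots,J-2.$$
It therefore gives the population distribution of valuations, and of rankings, of the $J-1$ bundles $z^1,\dots,z^{J-2},\bar z$. Letting the change shrink gives a second route to derivatives.

**Corollary 5:** *Suppose $u_1$ is differentiable at $z_0^1$. Suppose all the conditions of Theorem 4 hold whenever $z$ differs from $z_0$ only in $z^1$ and $z^1$ is near $z_0^1$. Then the distribution of $b$ is identified.*

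## 5. Control Functions and Panel Data

The preceding results can be applied conditionally. Let $V$ be an observed control variable, as in Blundell and Powell (2004) and Imbens and Newey (2009).

**Corollary 6:** *Suppose that all the conditions of Theorem 2, or all those of Theorem 4, hold conditional on almost every value of $V$. Then the distribution of $b$, or respectively of $(w,\varepsilon)$, is identified both conditional on $V$ and in the population.*

As in CFN, the population statement rests on a common support condition, since the required regressor variation must be present at almost every value of $V$.

Next consider two periods, with attributes $\mathbf Z=(Z_1,Z_2)$ and unobservables $(\eta_t,v_t)$. The functions $u_j$ and $\alpha(\cdot)$ are the same in both periods. We use a version of the stationarity condition of Manski (1987).

**Assumption 6:** *(Time Stationarity) Conditional on $\mathbf Z$, the distribution of $(\eta_t,v_t)$ does not depend on $t$, and the period-$t$ prices, $\eta_t$ and $v_t$ satisfy Assumption 1.*

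**Theorem 7:** *Let $J\ge3$, let $z$ be as in Section 4, and suppose $\Pr(\mathbf Z=(z_0,z))>0$. Suppose Assumptions 2, 3 and 6 hold. Conditional on $\mathbf Z=(z_0,z)$, suppose the moment and determinacy conditions of Theorem 4 hold, and Assumption 5 holds with period 1 supplying $P(z_0,\cdot)$ and period 2 supplying $P(z,\cdot)$. Then the distribution of $w$ given $\mathbf Z=(z_0,z)$ is identified.*

The panel results of CFN concern agents whose regressors do not change. Theorem 7 gives the distribution of the value of a change among agents who experience it. Tastes and shocks may both depend on the attribute path. Prices must be exogenous given that path, which CFN do not require, so neither result contains the other.

## 6. Nonidentification

We first show that the number of alternatives in Theorem 4 and Corollary 5 cannot be reduced, even if the distributions of $v$ and $\alpha$ are known. Throughout this section the regressors have full support.

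**Theorem 8:** *Let $J\ge2$ and let $z^1,\dots,z^J$ be distinct points of $\mathbb R^d$. There are two structures satisfying Assumptions 1–5, each with a common utility and i.i.d. standard normal shocks, such that:*

*(i) $\alpha$ has the same distribution in both, and willingness to pay has exponential moments;*

*(ii) all choice probabilities agree at all attributes and prices;*

*(iii) the distributions of $(\{u(z^j,\eta)-u(z^J,\eta)\}/\alpha)_{j<J}$ differ.*

*When $J=2$ there are also two such structures, satisfying (i) and (ii), in which the distribution of $b$ differs at every $\bar z$.*

Thus $J-1$ is exactly the number of bundles for which the conditions of Theorem 4 guarantee identification. Our next result shows that adding alternatives cannot compensate for a nonlinear price effect.

**Theorem 9:** *Let $J\ge2$, $d=1$, and $U_j=u(z^j,p_j,\eta)+v_j$, with logit shocks and Assumption 1. There is a smooth $u$, with bounded first derivatives in $(z,p)$ and $\partial_pu<0$, and there are two distributions of $\eta$, with the following properties. All choice probabilities agree at all attributes and prices. The moment of order $2J+2$ of $-\partial_zu/\partial_pu$ differs at every $(z,p)$.*

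This model satisfies the conditions of Theorem 4 of CFN. Tastes also cancel in it whenever the alternatives have equal attributes and prices.

Finally, independence of $\eta$ and $v$ cannot be dropped. Let $d=1$, $z_0=0$, $\alpha=1$, and $v_j=N_j$, where the $N_j$ and $N_j^*$ are i.i.d. standard normal. Compare $u_j=0$ with $u_j=N_j(\cos z^j-1)+N_j^*\sin z^j$. In both cases the $U_j+p_j$ are i.i.d. standard normal at every $z$. Yet $b=0$ in the first case and $b=N_1^*$ in the second.

## 7. Conclusion

With a linear price term, independent shocks and a reference point, choice probabilities carry much more information than averages over indifferent agents. Under the regularity conditions given here, three alternatives identify the population distribution of willingness to pay in a nonseparable model, while two need not. The arguments use derivatives of high order or analytic continuation, and we have not studied estimation. Finding the attainable rates of convergence would be a useful next step.

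## 8. Appendix: Proofs of Theorems

A tilde marks a second structure with the same observed choice probabilities. We place the two structures on one probability space, independently of each other.

Two devices are borrowed. Cross-multiplying to eliminate an unknown common factor is the cross-relation idea of blind deconvolution (Xu, Liu, Tong, and Kailath, 1995). Perturbing a density so that given projections are unchanged is familiar from the Cramér–Wold problem; see Bélisle, Massé, and Ransford (1997) and, for random coefficients, Masten (2018).

**Proof of Theorem 1:** Let $g_n=(\partial^\gamma G)_{|\gamma|=n}$, $\iota=(1,0,\dots,0)'$, and $W(t)=u_1(z_0^1+t\delta,\eta)-u_1(z_0^1,\eta)$. By (2.1), $Q(t,q)=\mathrm E[G(\alpha q-W(t)\iota)]$. Since $\alpha$ and the derivatives of $G$ are bounded, we may differentiate in $q$ under the expectation. This gives
$$D_n(t)=\mathrm E[\alpha^ng_n(-W(t)\iota)],\qquad d_{n,l}=\mathrm E[\alpha^{n+l}]\,\partial_1^lg_n(0).\tag{8.1}$$
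For small $t$ we have $|W(t)|\le M\|\delta\||t|$, and $M$ has all moments. Taylor's theorem in the first argument of $g_n$ then yields
$$D_n(t)-D_n(0)=\sum_{l=1}^k\frac{(-1)^l}{l!}\,\frac{\mathrm E[\alpha^nW(t)^l]}{\mathrm E[\alpha^{n+l}]}\,d_{n,l}+O(|t|^{k+1}).$$
Multiplication by $c'$ leaves only the term $l=k$ of the sum. By dominated convergence,
$$t^{-k}\mathrm E[\alpha^nW(t)^k]\to\mathrm E[\alpha^n(\delta'\beta)^k]=\mathrm E[\alpha^{n+k}(\delta'b)^k].$$
*Q.E.D.*

**Proof of Theorem 2:** The sets $\mathcal N_k$ and the vectors $c$ are the same in both structures. Fix $\delta$ and put
$$A=\alpha\tilde\alpha,\qquad S=\tilde\alpha\,\delta'\beta,\qquad \tilde S=\alpha\,\delta'\tilde\beta.$$
For $n\in\mathcal N_k$, Theorem 1 and independence of the two structures give
$$\mathrm E[A^nS^k]=\mathrm E[\alpha^n(\delta'\beta)^k]\,\mathrm E[\tilde\alpha^{n+k}]=\mathrm E[\tilde\alpha^n(\delta'\tilde\beta)^k]\,\mathrm E[\alpha^{n+k}]=\mathrm E[A^n\tilde S^k].$$
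Let $C$ bound $A$. The finite signed measure $\nu(B)=\mathrm E[(S^k-\tilde S^k)1(A\in B)]$ on $[0,C]$ therefore annihilates $a^n$ for all $n\in\mathcal N_k$.

The Müntz–Szász theorem (Rudin, 1987, Theorem 15.26) states that $1$ and the powers $a^n$, with $n$ in a set of positive integers for which $\sum1/n=\infty$, span a dense subspace of the continuous functions on $[0,C]$. By (3.1), $\nu$ thus annihilates every continuous function that vanishes at zero. Since $A>0$, $\nu$ has no mass at zero, and so $\nu=0$.

It follows that $\mathrm E[h(A)S^k]=\mathrm E[h(A)\tilde S^k]$ for all bounded measurable $h$ and all $k\ge0$. Both $S$ and $\tilde S$ have exponential moments. Hence $\mathrm E[h(A)\exp(itS)]$ and $\mathrm E[h(A)\exp(it\tilde S)]$ are analytic in a strip around the real axis. Their derivatives at zero agree, so they coincide.

Thus $(A,S)$ and $(A,\tilde S)$ have the same distribution, and so do $S/A=\delta'b$ and $\tilde S/A=\delta'\tilde b$. The Cramér–Wold theorem completes the proof. *Q.E.D.*

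**Proof of Lemma 3:** By (8.1) we may replace $d_{n,l}$ by $\partial_1^lg_n(0)$ in the definition of $\mathcal N_k$.

*Probit.* The density $f=\partial_1\cdots\partial_mG$ is proportional to $\exp(-H/2)$, where $H(y)=y'\Sigma^{-1}y$. With $L(y)=(\Sigma^{-1}y)_1$, the derivative $\partial_1^lf$ equals $f$ times a polynomial in $L$ of degree exactly $l$.

Take $n$ with $n-m-k$ even and nonnegative, and suppose $n\notin\mathcal N_k$. Then for some polynomial $h$ of degree exactly $k$, the homogeneous Taylor part of $h(L)f$ of degree $n-m$ vanishes. That part is a linear combination of the polynomials $L^iH^{(n-m-i)/2}$, with $0\le i\le k$ and $k-i$ even, and its coefficient at $i=k$ is nonzero. These polynomials are linearly independent, because $L^2/H$ takes a continuum of values when $m\ge2$. This is a contradiction. So $\mathcal N_k$ contains every second large integer.

*Logit.* Setting $y_j=0$ for $j\geq3$ gives $G=1/(a_0+a_1e^{-y_1}+a_2e^{-y_2})$ with positive $a_0,a_1,a_2$. For complex $\zeta$, let $T_{n,l}(\zeta)$ be the coefficient of $s^n$ in $(\partial_1^lG)(\zeta s,s)$. It is a linear functional of $\partial_1^lg_n(0)$, and the functional does not depend on $l$. It suffices to find $\zeta_1,\dots,\zeta_k$ such that $[T_{n,l}(\zeta_i)]_{i,l=1}^k$ is nonsingular for all large $n$.

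Put $F_\zeta(s)=a_0+a_1e^{-\zeta s}+a_2e^{-s}$, $\pi_1=a_1/(a_0+a_1)$, and $L(y)=\log\{(a_0+a_1e^{-y})/a_2\}$. Then $L'(0)=-\pi_1$ and $L''(0)>0$. The zeros of $F_0$ are simple, and the two of least modulus are $-L(0)\pm i\pi$.

By Rouché's theorem and the implicit function theorem, for small $\zeta$ a fixed disc about the origin contains exactly two zeros $s_\pm(\zeta)$ of $F_\zeta$. They are simple, are analytic in $\zeta$, and solve $s+L(\zeta s)=\pm i\pi$. Expanding this equation gives
$$(1-\pi_1\zeta)s_\pm(\zeta)=s_\pm(0)\{1-\tfrac12L''(0)s_\pm(0)\zeta^2+O(\zeta^3)\}.$$
So $s_+/s_-$ is nonconstant, and it has modulus one at $\zeta=0$. By the open mapping theorem, every neighborhood of zero contains a nonempty open set on which $|s_+|<|s_-|$.

For $\zeta$ in such a set write $s=s_+(\zeta)$ and $x=a_1e^{-\zeta s}$. The unique pole of $(\partial_1^lG)(\zeta\,\cdot,\cdot)$ nearest the origin is $s$. It has order $l+1$ and leading Laurent coefficient $l!\,x^l/F_\zeta'(s)^{l+1}$. Subtracting the principal part at this pole shows that, as $n\to\infty$,
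$$T_{n,l}(\zeta)=n^ls^{-n}x^{-1}\kappa(\zeta)^{l+1}\{1+o(1)\},\qquad \kappa(\zeta):=-\frac{x}{sF_\zeta'(s)}.$$
Since $F_\zeta'(s)=a_0+(1-\zeta)x$, we have
$$1/\kappa(\zeta)=s\{\zeta-1-(a_0/a_1)e^{\zeta s}\}.$$
Using $s_+'(0)=\pi_1s_+(0)$, the derivative of this expression at zero is $-(a_0/a_1)s_+(0)^2\ne0$. We can therefore choose $\zeta_1,\dots,\zeta_k$ in the open set at which $\kappa$ takes distinct nonzero values. After its rows and columns are rescaled, $[T_{n,l}(\zeta_i)]$ converges to the nonsingular matrix $[\kappa(\zeta_i)^{l+1}]$. So $\mathcal N_k$ contains all large integers. *Q.E.D.*

**Proof of Theorem 4:** *Step 1: what the data reveal.* Under Assumption 5(b), dominated convergence in (2.1) shows that $P(z_0,\cdot)$ and $P(z,\cdot)$ are real analytic on $\mathbb R^m$. Under either part of the assumption they are therefore determined everywhere. By (2.1), the distributions of $\varepsilon$ and of $(w',0)'+\varepsilon$ are the same in the two structures.

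Fix $\lambda\in\mathbb R^{m-1}$, let $S=\lambda'w$, and define
$$\nu_k(B)=\mathrm E[S^k1(\varepsilon\in B)],\qquad A_k(s)=\mathrm E[S^k\alpha^s].$$
By the Cauchy–Schwarz inequality, $|S|^k(1+\alpha^{1/2})$ is integrable. So $A_k$ is continuous on the strip $0\le\operatorname{Re}s<1/2$ and holomorphic in its interior. By Schwarz reflection, a function with these properties that vanishes on a segment of the imaginary axis vanishes identically. In particular, since $A_0(0)=1$, we have $A_0(i\tau)\ne0$ for a dense set of real $\tau$.

We know that $\nu_0=\tilde\nu_0$. Suppose $\nu_l=\tilde\nu_l$ for all $l<k$. We show that $\nu_k=\tilde\nu_k$.

*Step 2: the last coordinate.* Let $\hat\nu_l$ be the Fourier transform of $\nu_l$. For real $t$ and $r$, the characteristic function of $(w',0)'+\varepsilon$ at $(t\lambda,r)$ is
$$\sum_{l=0}^k\frac{(it)^l}{l!}\hat\nu_l(t\lambda,r)+O(|t|^{k+1}).$$
Subtract the same expression for the second structure. The terms with $l<k$ cancel. Dividing by $t^k$ and letting $t\to0$ shows that $\nu_k$ and $\tilde\nu_k$ have the same Fourier transform at every $(0,r)$. They therefore have the same marginal in the last coordinate.

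*Step 3: removing the shock distribution.* We have $e_m\ne0$ almost surely, and $|\varepsilon_m|^{-i\tau}=\alpha^{i\tau}|e_m|^{-i\tau}$. Let $\Lambda(\tau)=\mathrm E[|e_m|^{-i\tau}]$. Integrating $|\varepsilon_m|^{-i\tau}$ against these marginals, and using independence of $e$ and $(S,\alpha)$, gives
$$A_k(i\tau)\Lambda(\tau)=\tilde A_k(i\tau)\tilde\Lambda(\tau),\qquad A_0(i\tau)\Lambda(\tau)=\tilde A_0(i\tau)\tilde\Lambda(\tau).$$
Both $\Lambda$ and $\tilde\Lambda$ are nonzero near $\tau=0$. Thus $A_k\tilde A_0-\tilde A_kA_0$ vanishes on a segment of the imaginary axis, and by Step 1
$$A_k\tilde A_0=\tilde A_kA_0\quad\text{on the whole strip}.\tag{8.2}$$

*Step 4: all coordinates.* For a bounded measurable function $h$ on the unit sphere, let $H(\tau)=\mathrm E[\|e\|^{-i\tau}h(e/\|e\|)]$. Since $\varepsilon$ and $e$ have the same direction,
$$\int\|y\|^{-i\tau}h(y/\|y\|)\,\nu_l(dy)=A_l(i\tau)H(\tau)\quad\text{for every }l.$$
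The case $l=0$ gives $A_0H=\tilde A_0\tilde H$, where we suppress the arguments. Together with (8.2) this yields
$$A_0(A_kH-\tilde A_k\tilde H)=(A_k\tilde A_0-\tilde A_kA_0)\tilde H=0.$$
So $A_kH=\tilde A_k\tilde H$ for a dense set of $\tau$, and by continuity for all $\tau$. Neither $\nu_k$ nor $\tilde\nu_k$ has mass at the origin. Uniqueness of the Fourier transform in $\log\|y\|$, applied for each $h$, now gives $\nu_k=\tilde\nu_k$. This completes the induction and proves the first claim.

*Step 5: the distribution.* Let $\mu$ be the distribution of $S$. Put $\mu_B=\Pr(S\in\cdot\,,\varepsilon\in B)$ and define $\tilde\mu_B$ likewise. These two measures have the same moments, and $\mu_B\le\mu$. Hence $\mu-\mu_B+\tilde\mu_B$ is a probability measure with the moments of $\mu$. By determinacy it equals $\mu$, so $\mu_B=\tilde\mu_B$. Thus $\mathrm E[\exp(i\lambda'w)1(\varepsilon\in B)]$ is the same in both structures for all $\lambda$ and $B$. *Q.E.D.*

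**Proof of Corollary 5:** Theorem 4 identifies the distribution of $w_1/t$ at $z^1=z_0^1+t\delta$, for every small $t\neq0$. As $t\to0$ this variable converges to $\delta'b$ pointwise, and hence in distribution. The Cramér–Wold theorem gives the result. *Q.E.D.*

**Proof of Corollary 6:** Apply the relevant theorem conditional on $V$, and integrate over the observed distribution of $V$. *Q.E.D.*

**Proof of Theorem 7:** Condition on $\mathbf Z=(z_0,z)$. By Assumption 6, the probability of choosing $J$ given current prices satisfies (2.1) in each period, with the same distribution of $(\eta,v)$. It equals $P(z_0,\cdot)$ in period 1 and $P(z,\cdot)$ in period 2. The proof of Theorem 4 uses only these two functions. *Q.E.D.*

The last two proofs share a construction. Let $\Theta$ be an open unit cube, let $\psi$ be smooth with compact support in $\Theta$ and integral one, and let $\chi$ be a real homogeneous polynomial of degree $r\ge1$. For small $\rho>0$, both $1$ and $1+\rho\,\chi(\partial)\psi$ are probability densities on $\Theta$. Write $\mathrm E_0$ and $\mathrm E_1$ for the corresponding expectations. For bounded smooth $f$, integration by parts gives
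$$\mathrm E_1f-\mathrm E_0f=(-1)^r\rho\int\psi\,\chi(\partial)f\,d\theta.\tag{8.3}$$
Also $\chi(\partial)h(\ell'\theta)=\chi(\ell)h^{(r)}(\ell'\theta)$ for smooth $h$. Taking $h$ to be a complex exponential, and then the $r$th power, gives two facts:

- If $\chi(\ell)=0$, then $\ell'\theta$ has the same distribution under both densities.
- If $\chi(\ell)\ne0$, then the $r$th moments of $\ell'\theta$ differ.

**Proof of Theorem 8:** Let $K=J(J-1)/2$ and $\theta=(\theta_0,\dots,\theta_{2K})\in\Theta=(1,2)^{2K+1}$. Let the $N_i$ and $N_i^*$ be i.i.d. standard normal, independent of $\theta$. Choose a smooth $\varphi:\mathbb R^d\to\mathbb R$ with bounded gradient and $\varphi(z^j)=2^{j-J}$ at the given points. Set
$$g(z)=\sum_{i=1}^{2K}\sqrt{\theta_i}\,\{N_i\cos(i\varphi(z))+N_i^*\sin(i\varphi(z))\},\qquad \alpha=\theta_0^{-1/2},\qquad u=\alpha g,$$
with $\eta=(\theta,N,N^*)$. For any distribution of $\theta$ on $\Theta$, Assumptions 1–5 hold and willingness to pay has exponential moments.

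Let $T_i$ be the Chebyshev polynomial with $T_i(\cos x)=\cos(ix)$, and put
$$R_\theta(y)=\theta_0+\sum_{i=1}^{2K}\theta_i\{1-T_i(y)\}.$$
The map $\theta\mapsto R_\theta$ is a linear bijection from $\mathbb R^{2K+1}$ onto the polynomials of degree at most $2K$. Each vector $\ell$ thus defines a linear functional $L$ on these polynomials by $L(R_\theta)=\ell'\theta$. Apply the construction above with
$$\chi(\ell)=\det[L(y^{i+l})]_{i,l=0}^K,$$
which is homogeneous of degree $K+1$. If $L$ is a linear combination of at most $K$ point evaluations, the matrix has rank at most $K$, so $\chi(\ell)=0$. If $L$ combines $K+1$ distinct evaluations with nonzero weights, the matrix is $V'DV$ with $V$ a nonsingular Vandermonde matrix and $D$ a nonsingular diagonal matrix. In that case $\chi(\ell)\ne0$.

By the Cramér–Wold theorem, any $K$ values of $R_\theta$ have the same joint distribution under the two densities. This gives (i), since $\theta_0=R_\theta(1)$.

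Now take arbitrary attributes $x^1,\dots,x^J$ and arbitrary prices. The agent maximizes $g(x^j)+\sqrt{\theta_0}\,v_j-p_j$. Given $\theta$, the differences of these variables are jointly normal, with means that depend only on prices. The difference for the pair $(j,k)$ has variance $2R_\theta(y_{jk})$, where $y_{jk}=\cos(\varphi(x^j)-\varphi(x^k))$. These $K$ variances determine the covariance matrix of the differences. So the choice probabilities given $\theta$ depend on $\theta$ only through $K$ values of $R_\theta$. This proves (ii).

At the given points $z^j$ the $K$ numbers $y_{jk}$ are distinct and differ from one. Let $\mu=(1,\dots,1,1-J)$. Given $\theta$, the variable $\sum_j\mu_jg(z^j)=\sum_{j<J}\{g(z^j)-g(z^J)\}$ is centered normal with variance
$$L(R_\theta)=-2\sum_{j<k}\mu_j\mu_kR_\theta(y_{jk})-\Big(\sum_j\mu_j^2\Big)R_\theta(1).$$
This functional combines $K+1$ distinct evaluations with nonzero weights. The $(K+1)$th moment of the variance therefore differs between the two structures. So does the $(2K+2)$th moment of the variable itself, which proves (iii).

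For the last claim let $J=2$, and take $\varphi$ to be the first coordinate of $z$. The proofs of (i) and (ii) are unchanged. Given $\theta$, the first coordinate of $b$ is centered normal with variance $\theta_1+4\theta_2=-R_\theta'(1)$, at every $\bar z$. This functional takes the values $0,-1,-2$ at $1,y,y^2$, so $\chi(\ell)=-1$. Hence the fourth moments of that coordinate differ. *Q.E.D.*

**Proof of Theorem 9:** Let $n=J+1$ and $\eta=\theta\in\Theta=(n+1,n+2)\times(0,1)^n$. Set
$$a_\theta(z)=\sum_{i=0}^n\theta_i(\tanh z)^i,\qquad u(z,p,\theta)=\log\{a_\theta(z)+e^{-p}\}.$$
Since $a_\theta\ge1$, the function $u$ has the stated properties, and $-\partial_zu/\partial_pu=e^p\,a_\theta'(z)$. Write $[t^n]$ for the coefficient of $t^n$, and define
$$\chi_0(\ell)=\sum_{k=1}^n\frac{(-J)^k}{k!}\,\ell_0^{\,n-k}\,[t^n]\Big(\sum_{i=1}^n\frac{\ell_it^i}{i}\Big)^k.$$
This polynomial is homogeneous of degree $n$. Apply the construction above with $\chi=\chi_0^2$, so that $r=2n$.

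Fix attributes and prices. Put $y_j=\tanh z^j$ and $\ell_i=\sum_{j=1}^Jy_j^i$, so that $\ell_0=J$. Then
$$\chi_0(\ell)=J^n[t^n]\exp\Big(-\sum_{i\ge1}\frac{\ell_it^i}{i}\Big)=J^n[t^n]\prod_{j=1}^J(1-y_jt)=0,$$
because $n>J$. Hence both $\chi$ and its gradient vanish at $\ell$.

Given $\theta$, the probability of choosing $j$ is
$$f(\theta)=\frac{a_\theta(z^j)+e^{-p_j}}{\ell'\theta+\sum_ke^{-p_k}}.$$
This has the form $(c'\theta+c_0)h(\ell'\theta)$ with $h$ smooth on the relevant range. By the Leibniz rule,
$$\chi(\partial)f=(c'\theta+c_0)\,\chi(\ell)\,h^{(2n)}(\ell'\theta)+\{c'\nabla\chi(\ell)\}\,h^{(2n-1)}(\ell'\theta)=0.$$
By (8.3) the choice probabilities agree under the two densities.

On the other hand, $a_\theta'(z)=\ell^{*\prime}\theta$ with $\ell_0^*=0$ and $\ell_1^*=1-\tanh^2z>0$. Only the term $k=n$ of $\chi_0$ survives at $\ell^*$, so $\chi_0(\ell^*)=(-J\ell_1^*)^n/n!\ne0$. The moments of $e^pa_\theta'(z)$ of order $2n=2J+2$ therefore differ. *Q.E.D.*
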